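# A Short Convergence Proof for Directional Newton Methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence theorem of Levin and Ben-Israel for directional Newton methods is proved by an induction that carries only one inclusion of balls. No majorizing sequence is used, and the starting condition is not re-established at later iterates. The assumptions are a Lipschitz gradient on the ball of the first step, a Kantorovich-type condition at the starting point, and directions no farther in angle from the gradient than the first one. The original assumptions imply these, and all the original conclusions are obtained with the same constants. Read in the ∞-norm, the same proof covers steps along a largest component of the gradient.

**Key words and phrases.** Directional Newton method, Semilocal convergence, Nested balls

**Mathematics Subject Classification.** Primary 65H05, 65H10; Secondary 49M15

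## 1 Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$ be differentiable. A **directional Newton method** for the equation

$$f(\mathbf{x})=0 \tag{1}$$

chooses a unit vector $\mathbf{d}^i$ at the current point $\mathbf{x}^i$, and moves along it to the zero of the linearization of $f$,

$$\mathbf{x}^{i+1}:=\mathbf{x}^i+\mathbf{h}^i\ ,\qquad \mathbf{h}^i:=-\frac{f(\mathbf{x}^i)}{\nabla f(\mathbf{x}^i)\cdot\mathbf{d}^i}\,\mathbf{d}^i\ ,\qquad i=0,1,\ldots \tag{2}$$

Each step has a slope, a length and a closed ball,

$$a_i:=|\nabla f(\mathbf{x}^i)\cdot\mathbf{d}^i|\ ,\qquad r_i:=\|\mathbf{h}^i\|\ ,\qquad X_i:=B(\mathbf{x}^{i+1},r_i)\ . \tag{3}$$

The main theorem of Levin and Ben-Israel [6, Theorem 1] states that (2) converges to a solution of (1), with explicit error bounds, provided that $\|f''\|\le M$ on $X_0$, that $a_0\ge 2Mr_0$, and that the acute angle between direction and gradient does not increase. Argyros [2] later obtained weaker conditions and finer estimates using an additional, center-Lipschitz, constant. Those refinements are not our subject.

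Earlier proofs of results of this type proceed in one of the following ways.

- **Restarting.** The proof in [6] follows the one-variable scheme of Ostrowski [8]. It compares consecutive gradients and consecutive angles, and then bounds $2Mr_{i+1}/a_{i+1}$ by the square of $2Mr_i/a_i$, so that the assumptions hold again at the next point.
- **Majorizing.** The iterates are compared with an auxiliary scalar sequence, which needs its own analysis, see e.g. [7] and the simplified proofs [3], [5] of Kantorovich's theorem.
- **Tracking explicit bounds.** For a version of Kantorovich's theorem with one constant, Ciarlet and Mardare [4] replace the majorant by several estimates in powers of 2, proved together by induction.

The results of [3], [4], [5], [7] concern maps with invertible derivative, and do not apply directly to (2).

Our observation is that the inclusion $X_{i-1}\subset X_0$ is by itself a sufficient induction hypothesis. The starting condition makes the slope at $\mathbf{x}^i$ at least $M$ times the radius of any ball about $\mathbf{x}^i$ that fits in $X_0$. Together with Taylor's formula this gives

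$$X_{i-1}\subset X_0\ \Longrightarrow\ a_i\ge Mr_{i-1}\ \Longrightarrow\ r_i\le\tfrac12 r_{i-1}\ \Longrightarrow\ X_i\subset X_{i-1}\ .$$

The gradient is thus estimated from below just once, before the induction starts. The same estimate settles whether it can vanish at the limit, which takes a separate argument in [6]. The comparison of consecutive gradients and angles, and the squaring estimate, are not needed.

The ingredients are classical. The nested balls come from [8] and [6], and estimating the derivative from its value at $\mathbf{x}^0$ is standard, see e.g. [2] and [5, Proposition 5]. The contribution here is the way they are combined.

The proof consists of § 2 and the proof of Theorem 1 in § 3, and uses no result of the cited papers. The other two convergence theorems of [6] follow as Theorems 2 and 3.

**Notation:** $B(\mathbf{x},r)$ is the closed ball with center $\mathbf{x}$ and radius $r\ge0$. The norm is Euclidean until § 4. Apart from the norm axioms and $\|\mathbf{d}^i\|=1$, we use only

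$$|\mathbf{v}\cdot\mathbf{d}^i|\le\|\mathbf{v}\|\ ,\quad\forall\ \mathbf{v}\in\mathbb{R}^n\ . \tag{4}$$

References to the statements and proofs of [6] are to its technical report version.

## 2 Geometry of a single step

In any norm,

$$B(\mathbf{x},r)\subset B(\mathbf{y},R)\quad\Longleftrightarrow\quad\|\mathbf{x}-\mathbf{y}\|+r\le R\ . \tag{5}$$

Sufficiency is the triangle inequality. For necessity, test the point $\mathbf{x}+r\mathbf{u}$, where $\mathbf{u}$ is a unit vector with $\mathbf{x}-\mathbf{y}=\|\mathbf{x}-\mathbf{y}\|\,\mathbf{u}$.

The step from $\mathbf{x}^i$ to $\mathbf{x}^{i+1}$ runs along a radius of $X_i$. The usual Taylor estimate therefore needs smoothness only on that ball.

**Lemma 1.** *If $a_i>0$ and $\nabla f$ is Lipschitz on $X_i$ with constant $M$, then*

$$|f(\mathbf{x}^{i+1})|\le\tfrac12Mr_i^2\ . \tag{6}$$

**Proof.** By (2), $f(\mathbf{x}^i)=-\nabla f(\mathbf{x}^i)\cdot\mathbf{h}^i$, so that

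$$f(\mathbf{x}^{i+1})=\int_0^1\big(\nabla f(\mathbf{x}^i+t\mathbf{h}^i)-\nabla f(\mathbf{x}^i)\big)\cdot\mathbf{h}^i\,dt\ .$$

Since $\mathbf{h}^i=\pm r_i\mathbf{d}^i$, the integrand has modulus at most $Mtr_i^2$, by (4). □

## 3 Directions near the gradient

**Theorem 1.** *Let $f:\mathbb{R}^n\to\mathbb{R}$ be differentiable, and let the point $\mathbf{x}^0$ and unit vector $\mathbf{d}^0$ satisfy $f(\mathbf{x}^0)\ne0$ and $a_0>0$. Suppose that, for some $M\ge0$,*

$$\|\nabla f(\mathbf{x})-\nabla f(\mathbf{y})\|\le M\|\mathbf{x}-\mathbf{y}\|\ ,\quad\forall\ \mathbf{x},\mathbf{y}\in X_0\ , \tag{7a}$$

$$a_0\ge2Mr_0\ , \tag{7b}$$

*and that each unit vector $\mathbf{d}^i$ is chosen so that*

$$a_i\ge c\,\|\nabla f(\mathbf{x}^i)\|\ ,\quad\text{where}\quad c:=\frac{a_0}{\|\nabla f(\mathbf{x}^0)\|}\ . \tag{7c}$$

*Then every step of (2) is defined, and:*

*(a) The iterates remain in $X_0$.*

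*(b) They converge to a point $\mathbf{x}^*\in X_0$ with $f(\mathbf{x}^*)=0$.*

*(c) If $\|\mathbf{x}^*-\mathbf{x}^0\|\ne2r_0$, then $\nabla f(\mathbf{x}^*)\ne\mathbf{0}$.*

*(d) For $i=1,2,\ldots$*

$$\|\mathbf{x}^*-\mathbf{x}^{i+1}\|\ \le\ \|\mathbf{x}^{i+1}-\mathbf{x}^i\|\ \le\ \frac{M}{2\,|\nabla f(\mathbf{x}^i)\cdot\mathbf{d}^i|}\,\|\mathbf{x}^i-\mathbf{x}^{i-1}\|^2\ . \tag{8}$$

**Note.** This contains [6, Theorem 1]. The bound $\|f''\|\le M$ on the convex set $X_0$ gives (7a) by the mean value inequality, and $a_0>0$ is needed there too, to define $\mathbf{h}^0$. The angle condition, in the form [6, (14)], says that $a_i/\|\nabla f(\mathbf{x}^i)\|$ is nondecreasing, which gives (7c). In the form [6, (12)] the angles must be understood as acute, since an obtuse first angle would permit $a_1=0$.

**Proof.**

**Part 1. The gradient on $X_0$.** We have $0<c\le1$ by (4), and $\mathbf{x}^0\in X_0\subset B(\mathbf{x}^0,2r_0)$. For $\mathbf{x}\in X_0$, (7a) gives

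$$c\,\|\nabla f(\mathbf{x})\|\ \ge\ a_0-cM\|\mathbf{x}-\mathbf{x}^0\|\ \ge\ a_0-M\|\mathbf{x}-\mathbf{x}^0\|\ . \tag{9}$$

If $\|\mathbf{x}-\mathbf{x}^0\|<2r_0$, the right side is positive by (7b) and $a_0>0$, and so $\nabla f(\mathbf{x})\ne\mathbf{0}$.

**Part 2. The balls are nested.** Suppose that $\mathbf{h}^{i-1}$ is defined and $X_{i-1}\subset X_0$, as is the case for $i=1$. Then $B(\mathbf{x}^i,r_{i-1})\subset B(\mathbf{x}^0,2r_0)$, and by (5),

$$\|\mathbf{x}^i-\mathbf{x}^0\|\le2r_0-r_{i-1}\ . \tag{10}$$

Hence $\nabla f(\mathbf{x}^i)\neq\mathbf{0}$: by Part 1 if $r_{i-1}>0$, and because $\mathbf{x}^i=\mathbf{x}^{i-1}$ otherwise. So $a_i>0$ by (7c), and $\mathbf{h}^i$ is defined. By (7c), (9), (10) and (7b), in this order,

$$a_i\ \ge\ a_0-M(2r_0-r_{i-1})\ \ge\ Mr_{i-1}\ . \tag{11}$$

Therefore, by (6) and (11),

$$r_i=\frac{|f(\mathbf{x}^i)|}{a_i}\ \le\ \frac{Mr_{i-1}^2}{2a_i}\ \le\ \frac{r_{i-1}}{2}\ . \tag{12}$$

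The centers of $X_i$ and $X_{i-1}$ are $r_i$ apart, so (5) and (12) give $X_i\subset X_{i-1}\subset X_0$, completing the induction.

**Part 3. The limit.** The closed balls $X_i$ are nested, and their radii tend to zero by (12). They have a common point $\mathbf{x}^*$, and their centers satisfy $\|\mathbf{x}^*-\mathbf{x}^{i+1}\|\le r_i\to0$. By (6) and continuity, $f(\mathbf{x}^*)=0$. This proves (a), (b) and the first inequality in (8). The second is contained in (12), and (c) is Part 1 at $\mathbf{x}=\mathbf{x}^*$. □

**Example 1.** Let $n=1$, $f(x)=x^2$, $x^0=1$ and $M=2$. The $i$-th iterate is $2^{-i}$ and $X_i=[0,2^{-i}]$. Equality holds throughout (6) and (8)–(12), so none of these estimates can be improved in general. The limit $0$ is the exceptional point allowed in (c). □

**Remark.** Theorem 1 remains true with (7b) weakened to $a_0\ge(1+c)Mr_0$, a condition analogous to that of [1]. To see this, use the middle term of (9) in place of the last. It is positive for $\|\mathbf{x}-\mathbf{x}^0\|<2r_0$, because $1+c\ge2c$. Since $r_{i-1}\le r_0$, (11) becomes

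$$a_i\ \ge\ a_0-cM(2r_0-r_{i-1})\ \ge\ M\big((1-c)\,r_0+c\,r_{i-1}\big)\ \ge\ Mr_{i-1}\ .$$

The rest of the proof is unchanged.

The quadratic bound of [6, Theorem 2] follows from (12) by the standard summation, which we include for completeness.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $a_i\ge1/L$ for some $L>0$ and all $i$, and that $q:=MLr_0/2<1$. Then*

$$\|\mathbf{x}^*-\mathbf{x}^i\|\le r_0\,\frac{q^{2^i-1}}{1-q^{2^i}}\ ,\quad i=1,2,\ldots \tag{13}$$

**Note.** In [6, (24b)] the lower bound $1/L$ is written for all unit directions, which is impossible if $n\ge2$. It is needed only for the directions actually taken.

**Proof.** By (12), $r_i/r_0\le q\,(r_{i-1}/r_0)^2$, and by induction $r_i\le r_0\,q^{2^i-1}$ for $i\ge1$. Since $2^{i+j}\ge(j+1)2^i$,

$$\|\mathbf{x}^*-\mathbf{x}^i\|\le\sum_{j\ge0}r_{i+j}\le r_0\,q^{2^i-1}\left(1+q^{2^i}+q^{2\cdot2^i}+\cdots\right)\ ,$$

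which is (13). □

**Corollary 1.** *For the gradient directions $\mathbf{d}^i:=\nabla f(\mathbf{x}^i)/\|\nabla f(\mathbf{x}^i)\|$, Theorems 1–2 hold with assumption (7c) omitted.*

**Proof.** Part 2 shows that $\nabla f(\mathbf{x}^i)\ne\mathbf{0}$ before it uses $\mathbf{d}^i$. These directions are therefore defined, and they satisfy (7c) with $c=1$. □

## 4 Directions along a largest component of the gradient

Now let $\mathbf{d}^i$ be a coordinate vector,

$$\mathbf{d}^i:=\mathbf{e}^{m(i)}\ ,\quad\text{where}\quad\left|\frac{\partial f}{\partial x_{m(i)}}(\mathbf{x}^i)\right|=\|\nabla f(\mathbf{x}^i)\|_\infty\ . \tag{14}$$

As in [6, § 4], lengths and balls are taken in the ∞-norm. See also [9], where gradient and coordinate steps are treated as one method in different norms.

**Theorem 3.** *Let $f:\mathbb{R}^n\to\mathbb{R}$ be differentiable, with $f(\mathbf{x}^0)\ne0$ and $\nabla f(\mathbf{x}^0)\ne\mathbf{0}$, and let the directions be given by (14). Suppose that (7a) holds in the ∞-norm on the cube $X_0$, as it does if $f\in C^2[X_0]$ and $\|f''\|_\infty\le M$ there. Suppose also that*

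$$\|\nabla f(\mathbf{x}^0)\|_\infty\ge2M\,\|\mathbf{h}^0\|_\infty\ .$$

*Then all conclusions of Theorem 1 hold in the ∞-norm, with $a_i=\|\nabla f(\mathbf{x}^i)\|_\infty$. Under the additional assumptions of Theorem 2, so does (13).*

**Note.** This contains [6, Theorem 3], for the method [6, (5)]. The modulus signs in the denominators of [6, (30a), (32a)] must be dropped, as $f(x)=-x$ shows.

**Proof.** Coordinate vectors have ∞-norm 1 and satisfy (4) in that norm. By (14), condition (7c) holds with $c=1$. The proofs in §§ 2–3 use no other special property of the norm, and so apply as written. □
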